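\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathscr F}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}
\title[Dynamic Programming for the Burgers Equation]{Dynamic Programming for the Burgers Equation with Arbitrary Square Integrable Additive L\'evy Noise}
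\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the minimization of enstrophy for the Burgers equation with additive Gaussian and jump noise and a distributed control. We assume only that the noise has finite second moments in $L^2$, so it may be degenerate, purely discontinuous or zero. For controls with values in a ball, the value function is the unique continuous, locally semiconcave mild solution of quadratic growth of the Hamilton-Jacobi-Bellman equation, the gradient being read as a supergradient of maximal norm. An exact identity for the cost holds, and an optimal feedback pair exists on a suitable probability space. If the Gaussian part satisfies the usual nondegeneracy condition, the value function is $C^1$ in the state and there is a unique optimal pair on any given space, also for unconstrained controls. An example shows that differentiability can fail without this condition.
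\end{abstract}
\maketitle

\section{Introduction}
The randomly forced Burgers equation is a standard test model for the feedback control of turbulence. When the cost is the enstrophy, dynamic programming leads to a Hamilton-Jacobi-Bellman (HJB) equation on $L^2(0,1)$ whose drift and running cost are only densely defined. Da Prato and Debussche solved it for Gaussian noise, first for controls acting through the covariance \cite{DD1} and then for bounded distributed controls \cite{DD2}. In \cite{DD2} the equation is written in mild form, and the gradient of the solution comes from the smoothing effect of the transition semigroup. For this the noise has to excite every Fourier mode strongly enough, as in condition (N) below.

Mohan, Sakthivel and Sritharan \cite{MSS} added jumps to this problem. Their Theorems 6.1 and 6.2 assert the existence of a $C^1$ mild solution growing at most like $e^{\eps\|x\|^2}$, an identity for the cost, and the existence of an optimal feedback pair. They assume (N), bounded controls, and jumps which are bounded in $L^2$ and have moments of all orders $p\ge2$ in $H^1_0$. Their argument rests on an exponential moment estimate whose proof is postponed, and which fails as stated when jumps are present (Remark \ref{exp}). Gautam and Mohan \cite{GM} recently avoided exponential moments for the Brinkman-Forchheimer equations by means of an absorption term, which the Burgers equation lacks. Mild solutions for cylindrical stable noise are obtained in \cite{BGPZ}, again through smoothing. Degenerate noise has been treated by viscosity solutions, in \cite{GSS} for the Navier-Stokes equations with Gaussian forcing and in \cite{SZ} for jump equations with Lipschitz coefficients. In that framework, optimal feedbacks are constructed in \cite{FSW} for Gaussian noise and Lipschitz coefficients, under assumptions which make the value function semiconvex.

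In this paper we solve the control problem of \cite{MSS} assuming only that the noise is square integrable in $L^2(0,1)$. This is the natural hypothesis, since the variance of the noise is a summand of the cost; see \eqref{red}. The results are the following.
\begin{enumerate}
\item For bounded controls and any such noise, the value function is the unique mild solution among continuous, locally semiconcave functions of quadratic growth (Theorem \ref{T1}). The cost identity holds for every control, and the optimal pairs are exactly the solutions of the closed loop equation (Theorem \ref{T2}). Where the value function is not differentiable, its gradient is read as a supergradient of maximal norm. An optimal pair exists on a suitable probability space; we do not claim that it is unique.
\item Under (N), with no further condition on the jumps, the value function is $C^1$ in the state, with a gradient of quadratic growth, and there is exactly one optimal pair on any given probability space. These conclusions, the mild formula and the cost identity also hold for unconstrained controls (Theorem \ref{T3}).
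\item Without (N) the value function need not be differentiable, even for the jumps allowed in \cite{MSS} (Theorem \ref{T4}). So supergradients cannot be avoided in (1).
\end{enumerate}

There are two main steps. The first is a pathwise bound on the first and second variations of the state which is \emph{linear} in the energy norm of the reference trajectory. It replaces exponential moments. Its ingredients are classical: the $L^1$ contraction property (see \cite{BK} for the stochastic setting) and the Hopf-Cole transformation, applied here to a difference of solutions. The second step is a derivation of the cost identity, and of uniqueness, which uses neither smoothing nor an It\^o formula for the value function. Several ideas in this step have earlier sources. Slopes replace gradients in the Hopf-Lax theory on metric spaces \cite{AGS}. Semiconcavity as a uniqueness criterion is due to Kruzhkov and Douglis (see \cite{CS}). Our auxiliary trajectories resemble the guides of \cite{KS}, and optimal controls are found by the compactness method of \cite{ENJ}. Under (N) we use the Bismut-Elworthy-Li formula \cite{EL}, as do \cite{DD2,MSS}.

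Sections 2 and 3 set up the problem and the HJB equation. Section 4 contains the a-priori estimates. Section 5 gives the smoothing estimates, which are needed only under (N). The main theorems are proved in Section 6 and the example is built in Section 7. The dynamic programming principle is proved in the appendix.

\section{Mathematical Formulation}
Fix $T>0$ and write $\p=\p/\p\xi$. We study the equation
\[
dX=[\p^2X+X\p X+U]\,ds+dL,\qquad \xi\in(0,1),
\]
with homogeneous Dirichlet conditions, where $U$ is the control and $L$ is the noise.

\subsection{Functional Setting}
Let $H=L^2(0,1)$, with norm $\|\cdot\|$, inner product $(\cdot,\cdot)$ and closed balls $B_R$. Let $V=H^1_0(0,1)$, with $\|u\|_V=\|\p u\|$. We denote by $A=-\p^2$ the Dirichlet Laplacian, by $P_n$ the projection on its first $n$ eigenfunctions, and we put $B(u)=\frac12\p(u^2)$. We also write
\[
\jp x=1+\|x\|,\qquad |z|_*=\max_{0\le\xi\le1}\Big|\int_0^\xi z\Big|\le\|z\|_{L^1}\le\|z\|.
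\]
Integrating $\p(u^2)$ and $\p(|u|^{3/2})$ from both endpoints gives, for $u\in V$,
\begin{equation}\label{GN}
\|u\|_{L^\infty}^2\le\|u\|\|u\|_V\le\|u\|_V^2,\qquad \|u^2\|\le\|u\|_{L^1}\|u\|_V .
\end{equation}
For a path $X$ on $[t,T]$ we set
\[
\cE(X)=\|X(T)\|^2+\int_t^T\|X\|_V^2,\qquad
|X|_{t,s}^2=\sup_{t\le r\le s}\Big(\|X(r)\|^2+\int_t^r\|X\|_V^2\Big).
\]

\subsection{The Noise and the Hypotheses}
Let $W$ be a cylindrical Wiener process on $H$. Let $\widetilde N$ be an independent compensated Poisson random measure with $\sigma$-finite intensity $ds\,\mu(dz)$ on $[0,T]\times\mathcal Z$. Given a nonnegative symmetric operator $Q$ and a measurable map $G:[0,T]\times\mathcal Z\to H$, both deterministic, put
\[
L(s)=Q^{1/2}W(s)+\int_0^s\!\!\int_{\mathcal Z}G(r,z)\widetilde N(dr,dz),\qquad
\gamma(s)=\operatorname{Tr}Q+\int_{\mathcal Z}\|G(s,z)\|^2\mu(dz).
\]
\begin{Ass}
Condition (H) is assumed throughout. Condition (N) is assumed only where stated.
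\begin{itemize}
\item[(H)] $\int_0^T\gamma(s)\,ds<\infty$.
\item[(N)] $Q$ is injective and, for some $\kappa\in(\frac12,1)$, $\|Q^{-1/2}x\|\le C\|A^{\kappa/2}x\|$ for all $x\in D(A^{\kappa/2})$.
\end{itemize}
\end{Ass}
A \emph{basis on $[t,T]$} is a filtered probability space, satisfying the usual conditions, which carries an adapted c\`adl\`ag copy of $L-L(t)$ whose increments after each time $s$ are independent of $\cF_s$. We denote the copy by $L$ again. The field $\cF_t$ need not be trivial.

\subsection{Function Spaces}
Let $\cS$ be the set of continuous $w:[0,T]\times H\to\mathbb R$ such that $|w(t,x)|\le C\jp x^2$ and, for each $R$, there is $C_R$ for which $w(t,\cdot)-C_R\|\cdot\|^2$ is concave on $B_R$ for all $t$.

We use the following facts of convex analysis. For $w\in\cS$, the superdifferential $D^+w(t,x)$ in $x$ is nonempty, bounded uniformly on $[0,T]\times B_R$, and has a closed graph. For $x,y\in B_R$ and $q\in D^+w(t,x)$,
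\begin{equation}\label{sc}
w(t,y)\le w(t,x)+(q,y-x)+C_R\|y-x\|^2 .
\end{equation}
The one-sided directional derivative is $w'(t,x;e)=\min\{(q,e):q\in D^+w(t,x)\}$. Thus the \emph{slope}
\[
|\nabla w|(t,x):=\sup\{\|q\|:q\in D^+w(t,x)\}=\sup_{\|e\|\le1}\big(-w'(t,x;e)\big)
\]
is a Borel function. At a point of G\^ateaux differentiability, $D^+w=\{Dw\}$ and $|\nabla w|=\|Dw\|$.

\section{The Hamilton-Jacobi-Bellman Equation}
Let $0<\rho\le\infty$. A \emph{control} on a basis on $[t,T]$ is a progressively measurable $H$-valued process $U$ with $\|U\|\le\rho$ and $\E\int_t^T\|U\|^2<\infty$. From Section 4 on, $\rho$ is finite except in Theorem \ref{T3}. The state equation is
\begin{equation}\label{state}
dX=[-AX+B(X)+U]\,ds+dL,\qquad X(t)=x .
\end{equation}
Solutions with $U=0$ are called \emph{free}.

The solvability of \eqref{state} is standard (cf.\ \cite{DX}). The convolution $O(s)=\int_t^se^{-(s-r)A}dL(r)$ is c\`adl\`ag in $H$, belongs to $L^2(t,T;V)$, and is a Borel function of the path of $L$. The deterministic equation for $X-O$ has a unique solution in $C([t,T];H)\cap L^2(t,T;V)$. Hence $X$ is a nonanticipative Borel function of $(x,U,L)$, and $x$ may be any square integrable $\cF_t$-measurable variable. The It\^o formula for $\|X\|^2$ \cite{GK}, the identity $(B(u),u)=0$ and the Burkholder-Davis-Gundy inequality give
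\begin{gather}
\E|X|_{t,T}^2\le C\,\E\Big[\jp x^2+\int_t^T\|U\|^2\Big],\label{mom}\\
\E\Big[\|X(s)\|^2+2\int_t^s\|X\|_V^2\Big]=\E\Big[\|x\|^2+2\int_t^s(X,U)\Big]+\int_t^s\gamma .\label{en}
\end{gather}

Put $\ell(x,u)=\|x\|_V^2+\frac12\|u\|^2$. The cost and the value function are
\[
J(t,x;U)=\E\Big[\int_t^T\ell(X,U)\,ds+\|X(T)\|^2\Big],\qquad v(t,x)=\inf J(t,x;U),
\]
the infimum being over all bases and controls. By Proposition \ref{DPP}, any single basis gives the same infimum. By \eqref{en},
\begin{equation}\label{red}
\begin{gathered}
J(t,x;U)=\frac12\|x\|^2+\frac12\int_t^T\gamma+\E\,j(X,U),\\
j(X,U):=\int_t^T\Big((X,U)+\frac12\|U\|^2\Big)ds+\frac12\|X(T)\|^2 .
\end{gathered}
\end{equation}

The Hamiltonian is
\[
F(q)=\min_{\|u\|\le\rho}\Big\{(u,q)+\frac12\|u\|^2\Big\}=-\Lambda(\|q\|),\qquad
\Lambda(a)=\max_{0\le r\le\rho}\Big(ar-\frac{r^2}2\Big).
\]
The minimum is attained only at $\cG(q)$, the projection of $-q$ on $B_\rho$. Hence, for $\|u\|\le\rho$,
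\[
\Delta(u,q):=\frac12\|u\|^2+(u,q)-F(q)=\frac12\|u+q\|^2-\frac12\big((\|q\|-\rho)^+\big)^2
\]
is nonnegative and vanishes exactly when $u=\cG(q)$. The HJB equation is
\begin{equation}\label{HJB}
\p_tw+\mathscr L_tw+F(Dw)+\|x\|_V^2=0,\qquad w(T,x)=\|x\|^2,
\end{equation}
where
\begin{align*}
\mathscr L_tw&=\frac12\operatorname{Tr}(QD^2w)+(B(x)-Ax,Dw)\\
&\quad+\int_{\mathcal Z}\big[w(t,x+G(t,z))-w(t,x)-(G(t,z),Dw)\big]\mu(dz).
\end{align*}
We keep the terminal value form because $G$ depends on time. When it does not, $t\mapsto T-t$ gives the form used in \cite{MSS}.

For $w\in\cS$ we have
\begin{equation}\label{ham}
\inf_{\|u\|\le\rho}\Big\{w'(t,x;u)+\frac12\|u\|^2\Big\}=-\Lambda\big(|\nabla w|(t,x)\big).
\end{equation}
This gives a meaning to $F(Dw)$ at every point.

\begin{Def}
A function $w\in\cS$ is a \emph{mild solution} of \eqref{HJB} if, for every $(t,x)\in[0,T]\times H$, the free solution $Y$ with $Y(t)=x$ satisfies
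\begin{equation}\label{mild}
w(t,x)=\E\Big[\|Y(T)\|^2+\int_t^T\Big(\|Y(s)\|_V^2-\Lambda\big(|\nabla w|(s,Y(s))\big)\Big)ds\Big].
\end{equation}
\end{Def}
For differentiable $w$, this is the variation of constants formula of \cite{DD2,MSS}.

\section{A-priori Estimates for the State and the Value Function}
Let $X$ be a path with $|X|_{t,T}<\infty$. For $z\in H$, $b\in L^1(t,T;H)$ and $\iota\in\{0,1\}$, consider the solution $Z\in C([t,T];H)\cap L^2(t,T;V)$ of
\begin{equation}\label{diff}
Z'=-AZ+\p(XZ)+\iota B(Z)+b,\qquad Z(t)=z .
\end{equation}
For $\iota=1$, this is the equation for the difference between another solution of \eqref{state} and a solution $X$ with the same noise. For $\iota=0$ it is the linearized equation, whose solution for $b=0$ we denote by $\Phi z$.

\begin{Lem}\label{key}
Let $d=\|z\|+\int_t^s\|b\|$ and $d_1=\|z\|_{L^1}+\int_t^s\|b\|_{L^1}$, so that $d_1\le d$.
\begin{itemize}
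\item[(a)] $\|Z(s)\|_{L^1}\le d_1$ and $|Z|_{t,s}\le d+d_1\|X\|_{L^2(t,s;V)}$. This remains true if $Z$ is given finitely many jumps, whose norms in $H$ and $L^1$ are added to $d$ and $d_1$.
\item[(b)] $\|Z(s)\|\le d\exp(C\int_t^s\|X\|^4)$.
\item[(c)] If $b=0$, then $\|Z(s)\|^2\le|z|_*\|Z(s)\|_V$ for a.e.\ $s$.
\item[(d)] If $b=0$, $\iota=1$ and $\|z\|\le1$, then $|Z-\Phi z|_{t,T}\le C\|z\|^2(1+\|X\|_{L^2(t,T;V)})$.
\end{itemize}
\end{Lem}
\begin{proof}
Put $a=X+\iota Z/2$, so that $Z'=\p(\p Z+aZ)+b$. The function $\beta_\eps(y)=\sqrt{y^2+\eps^2}$ satisfies $y^2\beta_\eps''(y)\le\eps$. Hence
\[
\frac d{dr}\int_0^1\beta_\eps(Z)=-\int_0^1\beta_\eps''(Z)\,\p Z\,(\p Z+aZ)+(b,\beta_\eps'(Z))\le\frac\eps4\|a\|^2+\|b\|_{L^1},
\]
and $\eps\to0$ gives the $L^1$ bound. Next,
\begin{equation}\label{enZ}
\frac d{dr}\|Z\|^2+2\|Z\|_V^2=(\p X,Z^2)+2(b,Z).
\end{equation}
By \eqref{GN}, $(\p X,Z^2)\le d_1\|X\|_V\|Z\|_V$ on $[t,s]$. Therefore
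\[
e(r)=\|Z(r)\|^2+\int_t^r\|Z\|_V^2+d_1^2\int_r^s\|X\|_V^2
\]
satisfies $e'\le2\|b\|\sqrt e$. A jump of $Z$ raises $\sqrt e$ by at most its norm. This proves (a). For (b), use in \eqref{enZ} the bound $(\p X,Z^2)\le2\|X\|\|Z\|^{1/2}\|Z\|_V^{3/2}$ and Young's inequality.

Now let $b=0$ and define $\varphi(s,\xi)=\int_0^\xi z+\int_t^s(\p Z+aZ)(r,\xi)\,dr$. Then $\p\varphi=Z$, and $\varphi'=\p^2\varphi+a\p\varphi$ with Neumann conditions. Since $a\in L^2(t,T;L^\infty)$, testing with $(\pm\varphi-|z|_*)^+$ and using Gr\"onwall's inequality gives $|\varphi|\le|z|_*$. Now (c) follows from $\|Z\|^2=-(\varphi,\p Z)$.

For (d) put $\theta=e^{\varphi/2}$. Then $|\theta-1|\le\|z\|$, $2\p\theta=\theta Z$ and $2\theta'=\p(\theta Z)+X\theta Z$. Differentiating in $\xi$ shows that $\theta Z$ solves the linearized equation. Thus
\[
Z-\Phi z=(1-\theta)Z+\Phi\big((\theta(t)-1)z\big).
\]
The last term is estimated by (a). So is the first, because by \eqref{GN}
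\[
\|(1-\theta)Z\|_V\le\|z\|\|Z\|_V+\|Z^2\|\le2\|z\|\|Z\|_V.\qedhere
\]
\end{proof}

\begin{Rem}\label{exp}
Lemma \ref{key} takes the place of \cite[Proposition 4.2]{MSS}, which asserts in particular that $\E\exp(\eps\|Y_m(t)\|^2)<\infty$ for a Galerkin approximation $Y_m$ with bounded nonlinearity. If the jump part is nonzero and $m$ is large, some coordinate of $Y_m(T)$ is the sum of a bounded variable and a non-Gaussian infinitely divisible variable $\eta$. Such a variable has $\E e^{\eps\eta^2}=\infty$ for every $\eps>0$ \cite[Theorem 26.1]{Sa}. So that estimate cannot hold as stated.
\end{Rem}

\begin{Pro}\label{val}
The value function belongs to $\cS$. With $C$ independent of $\rho$ and $t$,
\begin{align}
0\le v(t,x)&\le C\jp x^2,\label{v1}\\
|v(t,x)-v(t,y)|&\le CR\big(\|x-y\|+R\|x-y\|_{L^1}\big)&&\text{if }\jp x,\jp y\le R,\label{v2}\\
v(t,x+z)&\le v(t,x)+(q,z)+C\jp x^2\|z\|^2&&\text{if }\|z\|\le1,\ q\in D^+v(t,x).\label{v3}
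\end{align}
In particular $\|q\|\le C\jp x^2$ for $q\in D^+v(t,x)$.
\end{Pro}
\begin{proof}
The choice $U=0$ and \eqref{mom} give \eqref{v1}. Let $U$ be $\eps$-optimal at $(t,x)$, $\eps\le1$, with state $X$. Then $\E\cE(X)\le C\jp x^2$. Let $X+Z_\pm$ be the states with the same control starting at $x\pm z$. By Lemma \ref{key}(a),
\[
(\E\cE(Z_\pm))^{1/2}\le a:=\|z\|+C\jp x\|z\|_{L^1}.
\]
As $\cE$ is a quadratic form, letting $\eps\to0$ gives $v(t,x+z)-v(t,x)\le C\jp xa+a^2$. Subdividing the segment $[x,y]$ yields \eqref{v2}. For $\|z\|\le1$, parts (a) and (d) give
\begin{align*}
\cE(X+Z_+)+\cE(X+Z_-)-2\cE(X)&\le2\sqrt{\cE(X)\cE(Z_++Z_-)}+\cE(Z_+)+\cE(Z_-)\\
&\le C\|z\|^2(1+\cE(X)).
\end{align*}
Hence $v(t,x+z)+v(t,x-z)-2v(t,x)\le C\jp x^2\|z\|^2$. This gives the semiconcavity and \eqref{v3}.

It remains to prove continuity in time. Fix $x$. By \eqref{mom} and $\|B(X)\|_{V'}\le\|X\|\|X\|_V$, the vector $\E X(t+h)-x$ is bounded in $H$ and is $O(\sqrt h)$ in $V'$, uniformly in $t$ and $U$. So by \eqref{en}
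\[
\E\Big[\|X(t+h)-x\|^2+2\int_t^{t+h}\|X\|_V^2\Big]=2(x,x-\E X(t+h))+\int_t^{t+h}\big(2\E(X,U)+\gamma\big)
\]
tends to zero with $h$, uniformly in $t$ and $U$. By \eqref{v1} and \eqref{v2}, $|v(s,y)-v(s,x)|\le C_x(\|y-x\|+\|y-x\|^2)$. Proposition \ref{DPP} now gives $\sup_t|v(t+h,x)-v(t,x)|\to0$.
\end{proof}

\begin{Lem}\label{cpt}
If $(t_n,x_n)\to(t,x)$ with $t<T$, and $q_n\in D^+v(t_n,x_n)$, then $(q_n)$ is relatively compact in $H$ and its limit points lie in $D^+v(t,x)$.
\end{Lem}
\begin{proof}
Fix $R,\delta>0$. Consider all states $X$ with initial time $t\le T-\delta$, initial value $x\in B_R$ and any control, and put $M=1+|X|_{t,T}$. We first show that the variables $M^2$ are uniformly integrable. By Lemma \ref{key}(a), $M\le C_R(1+|Y^t|_{t,T})$, where $Y^t$ is the free solution with $Y^t(t)=0$. On a basis on $[0,T]$, choose $K$ so that $\{\|Y^0(t)\|\le K\}$ has probability at least $\frac12$ for every $t$. This event is independent of $Y^t$, and on it $|Y^t|_{t,T}\le C_K(1+|Y^0|_{0,T})$. Hence
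\[
\Pp(|Y^t|_{t,T}>r)\le2\,\Pp\big(C_K(1+|Y^0|_{0,T})>r\big),
\]
which proves the claim.

Let $0<\|z\|\le1$, $\eps=|z|_*/\|z\|$, and let $X+Z$ start from $x+z$ with the same control. By Lemma \ref{key}(a),(c),
\[
\|Z(r)\|\le M\|z\|,\qquad \|Z(T)\|\le M\|Z(r)\|,\qquad\int_t^T\|Z\|^2\le\sqrt T\,\eps M\|z\|^2
\]
for all $r\in[t,T]$. Averaging the second inequality over $r$, we obtain
\[
|j(X+Z,U)-j(X,U)|\le C_\delta\|z\|M^2\min\{1,\sqrt{\eps M}\}.
\]
The expectation of the right side is at most $\|z\|\varpi(\eps)$, where $\varpi$ is nondecreasing, independent of $t,x,U$, and $\varpi(0+)=0$. By \eqref{red}, every $q\in D^+v(t,x)$ therefore satisfies $|(q-x,z)|\le\|z\|\varpi(|z|_*/\|z\|)$. If $P_nz=0$, then $|z|_*\le Cn^{-1/2}\|z\|$. Thus $\|(I-P_n)(q-x)\|\le\varpi(Cn^{-1/2})$, which gives compactness. The limit points are identified by the closed graph property.
\end{proof}

A \emph{steepest gradient} is a Borel map $\nabla v:[0,T]\times H\to H$ such that $\nabla v(t,x)$ is an element of maximal norm of $D^+v(t,x)$. Such maps exist. Indeed, for $t<T$ these elements form the nonempty compact sections of a Borel set, and a Borel set with nonempty compact sections in a product of Polish spaces has a Borel selection \cite[Theorem 18.18]{Ke}. For $t=T$ take $2x$. From now on $\nabla v$ is any steepest gradient.

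\section{Smoothing Properties of the Semigroup without Large Jumps}
In this section (N) holds. Under (H) the state may have no moments beyond the second, so we first remove the large jumps. Let $\nu_s$ be the image of $\mu$ under $G(s,\cdot)$, restricted to $\{\|y\|>1\}$. Then $\int\jp y^2\nu_s(dy)\le4\gamma(s)$. Let $L^\circ$ be $L$ minus the sum of its jumps of norm greater than one. It is independent of these jumps, and it is the sum of a martingale and a deterministic drift with density in $L^1(0,T;H)$. Its quadratic variation has all moments, since every cumulant is at most $\int_0^T\gamma$.

Let $Y^x$ be the free solution driven by $L^\circ$ with $Y^x(t)=x$. The proof of \eqref{mom} gives $\E|Y^x|_{t,T}^k\le C_k\jp x^k$ for all $k$. Put $S_{t,s}f(x)=\E f(Y^x(s))$. For real or $H$-valued $f$ and $0\le\beta\le1$, define
\[
\|f\|_{\beta,k}=\sup_{x\in H,\ 0<\|z\|\le1}\jp x^{-k}\Big(|f(x)|+\frac{|f(x+z)-f(x)|}{\|z\|^\beta}\Big).
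\]

\begin{Pro}\label{smooth}
Assume \textup{(N)} and put $\vartheta=(1+\kappa)/2<1$. Given $0\le\beta\le\beta'\le1$ and $k\ge0$, there are $k'$ and $C$ such that, for $t<s$ and Borel $f:H\to\mathbb R$ with $\|f\|_{\beta,k}\le1$, we have $S_{t,s}f\in C^1(H)$ and
\[
\|S_{t,s}f\|_{\beta,k'}\le C,\qquad\|DS_{t,s}f\|_{\beta',k'}\le C(s-t)^{-\vartheta(1+\beta'-\beta)}.
\]
\end{Pro}
\begin{proof}
The first bound follows from Lemma \ref{key}(a). Below, $k'$ may change from line to line. Write $\tau=s-t$ and $S=S_{t,s}$, let $\Phi^x$ be the linearized flow along $Y^x$, and set
\[
I^x(z)=\frac1\tau\int_t^s(Q^{-1/2}\Phi^xz,dW).
\]
By (N) and interpolation, every path $\eta$ satisfies
\begin{equation}\label{CM}
\int_t^s\|Q^{-1/2}\eta\|^2\le C\Big(\int_t^s\|\eta\|^2\Big)^{1-\kappa}\Big(\int_t^s\|\eta\|_V^2\Big)^\kappa\le C\tau^{1-\kappa}|\eta|_{t,s}^2 .
\end{equation}
The difference $\Phi^yz-\Phi^xz$ solves the linearized equation along $Y^x$ with force $b=\p((Y^y-Y^x)\Phi^yz)$, and $\int_t^s\|b\|\le2|Y^y-Y^x|_{t,s}|\Phi^yz|_{t,s}$. So for $\|z\|\le1$ and $\|y-x\|\le1$, Lemma \ref{key}(a) gives
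\begin{equation}\label{I}
\|I^x(z)\|_{L^2(\Omega)}\le C\tau^{-\vartheta}\jp x,\qquad
\|I^y(z)-I^x(z)\|_{L^2(\Omega)}\le C\tau^{-\vartheta}\jp x^3\|y-x\|.
\end{equation}

We recall Bismut's argument. Let $f\in C_b^1(H)$, and let $b$ be adapted with $\int_t^s\|Q^{-1/2}b\|^2$ bounded. Add the force $\eps b$, apply Girsanov's theorem, which leaves the law of the jumps unchanged, and differentiate at $\eps=0$. This gives
\[
\E\big(Df(Y^x(s)),\eta(s)\big)=\E\Big[f(Y^x(s))\int_t^s(Q^{-1/2}b,dW)\Big],
\]
where $\eta$ solves the linearized equation with force $b$ and $\eta(t)=0$. Lemma \ref{key}(a) justifies the differentiation, since $\|B(Z)\|\le\|Z\|_V^2$ makes the quadratic term a force of order $\eps^2$. By stopping, the identity extends to $b=\Phi^xz/\tau$, for which $\eta(s)=(\Phi^xz)(s)$. Together with Lemma \ref{key}(d), this yields
\begin{equation}\label{BEL}
Sf(x+z)-Sf(x)=\int_0^1\E\big[f(Y^{x+rz}(s))\,I^{x+rz}(z)\big]dr .
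\end{equation}
Both sides integrate $f$ against signed measures with all moments finite. Hence \eqref{BEL} holds for all Borel $f$ of polynomial growth.

From \eqref{I} and \eqref{BEL} we get
\begin{equation}\label{two}
\|Sf\|_{1,k'}\le C\tau^{-\vartheta}\|f\|_{0,k},\qquad\|DSf\|_{\beta,k'}\le C\tau^{-\vartheta}\|f\|_{\beta,k}.
\end{equation}
Here $Sf\in C^1$ directly if $\beta>0$. If $\beta=0$, it follows from the first bound and $S_{t,s}=S_{t,r}S_{r,s}$, where $r=(t+s)/2$.

Let $\|f\|_{\beta,k}\le1$ and $0<\eps\le1$. The inf-convolution of $\jp x^{-k}f$ with $C\eps^{\beta-1}\|\cdot\|$ gives a decomposition $f=f_0+f_1$ with $\|f_0\|_{0,k}\le C\eps^\beta$ and $\|f_1\|_{1,k}\le C\eps^{\beta-1}$. Taking $\eps=(\tau/T)^\vartheta$, we get $\|Sf\|_{1,k'}\le C\tau^{-\vartheta(1-\beta)}$. A geometric mean with $\|Sf\|_{\beta,k'}\le C$ gives $\|Sf\|_{\beta',k'}\le C\tau^{-\vartheta(\beta'-\beta)}$. Apply this to $S_{r,s}$, and the second bound in \eqref{two}, with exponent $\beta'$, to $S_{t,r}$.
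\end{proof}

\section{Solvability of the Optimal Control Problem}
\subsection{Arbitrary Noise}
\begin{Thm}\label{T1}
Assume \textup{(H)} and $\rho<\infty$. The value function $v$ is a mild solution of \eqref{HJB}, and it is the only mild solution in $\cS$.
\end{Thm}

\begin{Thm}\label{T2}
Assume \textup{(H)} and $\rho<\infty$. Let $\nabla v$ be any steepest gradient, and let $(t,x)\in[0,T]\times H$.
\begin{itemize}
\item[(i)] Every control $U$ on every basis, with state $X$, satisfies
\begin{equation}\label{id}
J(t,x;U)=v(t,x)+\E\int_t^T\Delta\big(U(s),\nabla v(s,X(s))\big)ds .
\end{equation}
\item[(ii)] A control is optimal if and only if $U(s)=\cG(\nabla v(s,X(s)))$ for a.e.\ $(s,\omega)$.
\item[(iii)] On some basis there is an optimal control. Hence the closed loop equation
\begin{equation}\label{loop}
dX=\big[-AX+B(X)+\cG(\nabla v(s,X))\big]ds+dL,\qquad X(t)=x,
\end{equation}
has a solution on that basis. Every solution of \eqref{loop}, on any basis, is optimal.
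\end{itemize}
\end{Thm}

We prove Theorem \ref{T2} first, starting with an expansion over short time intervals. Fix a solution $X$ of \eqref{state} with control $U$ and a square integrable initial value, and put $M=1+|X|_{t,T}$. For $t\le s<s+h\le T$ and a path $X'$, write
\[
\Gamma(X')=\int_s^{s+h}\|X'\|_V^2+v(s+h,X'(s+h)).
\]

\begin{Lem}\label{short}
Fix $s<T$ and let $h\le1$ tend to zero along a sequence. For each $h$, let $X^1,X^2$ solve the state equation on $[s,s+h]$ with controls $U^1,U^2$. Suppose that $\|X^i(s)-X(s)\|\le h$ and that
\[
\|X^2(s)-X^1(s)\|+\int_s^{s+h}\|U^2-U^1\|\le d_h
\]
for positive numbers $d_h=O(h)$. Put $q_h=\nabla v(s+h,X^1(s+h))$. Then
\begin{equation}\label{dom}
\|q_h\|\le CM^2,\qquad|\Gamma(X^2)-\Gamma(X^1)|\le CM^2d_h .
\end{equation}
Moreover $\limsup\|q_h\|\le\|\nabla v(s,X(s))\|$ almost surely, and
\begin{equation}\label{exph}
\E[\Gamma(X^2)-\Gamma(X^1)]\le\E\Big(q_h,\,X^2(s)-X^1(s)+\int_s^{s+h}(U^2-U^1)\Big)+o(d_h).
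\end{equation}
\end{Lem}
\begin{proof}
Put $Z=X^2-X^1$. Lemma \ref{key}(a) gives
\[
|X^i-X|_{s,s+h}\le CMh,\qquad|Z|_{s,s+h}\le CMd_h,\qquad\|Z(s+h)\|_{L^1}\le d_h .
\]
Now \eqref{dom} follows from \eqref{v2}. By right continuity, $X^1(s+h)\to X(s)$. So by Lemma \ref{cpt}, almost surely $(q_h)$ is relatively compact with limit points in $D^+v(s,X(s))$. This gives the bound on $\limsup\|q_h\|$.

By \eqref{dom} and Fatou's lemma, it suffices to prove \eqref{exph} for each path, without expectations. Since $\|X^1\|_{L^2(s,s+h;V)}\to0$, the two enstrophy integrals differ by $o(d_h)$. By \eqref{v3}, the difference of the values of $v$ is at most $(q_h,Z(s+h))+O(d_h^2)$. Finally,
\[
r_h=d_h^{-1}\Big(Z(s+h)-Z(s)-\int_s^{s+h}(U^2-U^1)\Big)
\]
is bounded in $H$, and \eqref{diff} gives $\|r_h\|_{V'}\le CMd_h^{-1}\int_s^{s+h}\|Z\|_V\le CM^2\sqrt h$. So $r_h\to0$ weakly, and $(q_h,r_h)\to0$ by compactness.
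\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $p(s)=\nabla v(s,X(s))$ and
\[
m(s)=\E\Big[\int_t^s\ell(X,U)+v(s,X(s))\Big].
\]
By Proposition \ref{DPP},
\begin{equation}\label{inc}
m(s+h)-m(s)=\sup_{U'}\E\Big[\Gamma(X)-\Gamma(X')+\frac12\int_s^{s+h}(\|U\|^2-\|U'\|^2)\Big],
\end{equation}
where $X'$ starts from $X(s)$ with control $U'$. So $m$ is Lipschitz by \eqref{dom}.

Translations in time are continuous in $L^1([t,T]\times\Omega;H)$. We can therefore fix a sequence $h\to0$ along which $\E\|p(s+h)-p(s)\|\to0$ for a.e.\ $s$. Fix such an $s<T$ at which, in addition, $m'(s)$ exists and $h^{-1}\int_s^{s+h}\|U(r)-U(s)\|dr\to0$ almost surely. Almost every $s$ has these properties. We show that
\begin{equation}\label{m'}
m'(s)=\E\,\Delta(U(s),p(s)).
\end{equation}

\emph{Lower bound.} In \eqref{inc} take the constant control $U'=\cG(p(s))$. Lemma \ref{short}, with $X^1=X$, $X^2=X'$ and $d_h=2\rho h$, gives
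\[
m(s+h)-m(s)\ge\E\int_s^{s+h}\Big[\frac12\|U\|^2-\frac12\|U'\|^2+(p(s+h),U-U')\Big]dr-o(h).
\]
Dividing by $h$ gives $m'(s)\ge\E\Delta(U(s),p(s))$.

\emph{Upper bound.} We displace the initial point slightly, in order to select nearly optimal trajectories associated with $p(s)$. Let $e=p(s)/\|p(s)\|$, with $e=0$ where $p(s)=0$. By Proposition \ref{DPP} and \eqref{v3}, there is a pair $(X^1,U^1)$ with $X^1(s)=X(s)-h^2e$ and
\begin{equation}\label{near}
\E\Big[\Gamma(X^1)+\frac12\int_s^{s+h}\|U^1\|^2\Big]\le\E v(s,X(s))-h^2\E\|p(s)\|+Ch^3 .
\end{equation}
Let $X^2$ start from $X(s)$ with the control $U^1$. Then $\E v(s,X(s))\le\E[\Gamma(X^2)+\frac12\int_s^{s+h}\|U^1\|^2]$. Combine this with \eqref{near}, and with \eqref{exph} for $d_h=h^2$. We find that $\beta_h=\|p(s)\|-(q_h,e)$ satisfies $\limsup\E\beta_h\le0$. By Lemma \ref{short} and dominated convergence, $\E\beta_h^-\to0$. Hence $\beta_h\to0$ in $L^1$. Since
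\[
\|q_h-p(s)\|^2=\|q_h\|^2-\|p(s)\|^2+2\|p(s)\|\beta_h
\]
and $\limsup\|q_h\|\le\|p(s)\|$, we get $q_h\to p(s)$ in probability, and in $L^1$ by \eqref{dom}.

Apply \eqref{exph} again with the same $X^1$, now with $X^2=X$ and $d_h=h^2+2\rho h$. By \eqref{near},
\begin{align*}
m(s+h)-m(s)&\le\E\int_s^{s+h}\Big[\frac12\|U\|^2-\frac12\|U^1\|^2+(q_h,U-U^1)\Big]dr+o(h)\\
&\le\E\int_s^{s+h}\Delta(U(r),q_h)\,dr+o(h).
\end{align*}
As $\Delta(u,\cdot)$ is $2\rho$-Lipschitz, \eqref{m'} follows. Integrating it proves (i), and (ii) is an immediate consequence.

We allowed random initial values, and conditioning on an event of $\cF_s$ gives a basis on $[s,T]$. So we have also proved that
\begin{equation}\label{mart}
v(s,X(s))+\int_t^s\big[\ell(X,U)-\Delta(U,\nabla v(r,X))\big]dr\quad\text{is a martingale.}
\end{equation}

\emph{Existence.} Let $\mathcal K$ be the set of $u\in L^2(t,T;H)$ with $\|u\|\le\rho$ a.e. It is compact and metrizable in the weak topology. For a minimizing sequence $U_n$, let $\pi_n$ be the law of $(L,U_n)$ on the product of the Skorokhod space and $\mathcal K$. The first marginal $\pi^0$ is fixed, so $\pi_n\to\pi$ along a subsequence.

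Let $(L,U)$ be the coordinates under $\pi$. The increments of $L$ after $s$ are independent of $(L(r),\int_t^rU)_{r\le s}$. This passes to the limit because $L$ has no fixed discontinuities, and it extends to the usual augmentation by right continuity. Thus $\pi$ defines a basis, and the left derivative of $\int_t^sU$ is a control.

For a fixed noise path, $c(L,u)=\int_t^T(X,u)+\frac12\|X(T)\|^2$ is continuous in $u\in\mathcal K$. Indeed, let $u_n\to u$, and let $Z_n$ be the differences of the states. They are bounded in $L^2(t,T;V)\cap H^1(t,T;V')$, hence relatively compact in $L^2(t,T;H)$. So $\int_t^s(u_n-u,Z_n)\to0$ boundedly for each $s$. Then \eqref{enZ}, the bound $(\p X,Z^2)\le\|Z\|_V^2+\|X\|_V^2\|Z\|^2$ and Gr\"onwall's inequality give $Z_n(s)\to0$ for each $s$.

Moreover $\sup_u|c(L,u)|$ is integrable, by Lemma \ref{key}(a) and \eqref{mom}. Thus $c\in L^1(\pi^0;C(\mathcal K))$. Bounded continuous maps are dense in this space, so $\int c\,d\pi_n\to\int c\,d\pi$. Since $\int\|u\|^2$ is lower semicontinuous on $\mathcal K$, \eqref{red} shows that $U$ is optimal. The rest of (iii) follows from (ii).
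\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Since $\Delta(0,q)=\Lambda(\|q\|)$, identity \eqref{id} with $U=0$ is \eqref{mild} for $v$. It remains to prove uniqueness. Let $w$ be a mild solution and put $g=|\nabla w|$.

\emph{Step 1. Broken trajectories.} By \eqref{mild} and the Markov property,
\[
w(s,Y(s))+\int^s\big[\|Y\|_V^2-\Lambda(g(r,Y))\big]dr
\]
is a c\`adl\`ag martingale along every free solution $Y$ with square integrable initial value. Fix $t<T$, $x\in H$ and a basis. From now on $Y$ is the free solution with $Y(t)=x$, and $M=1+|Y|_{t,T}$. For $K>\|x\|$ put
\[
\zeta=\inf\{s:|Y|_{t,s}>K\},\qquad\eps_K=\E[M^2\one_{\zeta\le T}],
\]
with $\inf\emptyset=\infty$. Then $\eps_K\to0$ as $K\to\infty$. Constants without a subscript will not depend on $K$.

Let $\widehat X$ be an adapted process which starts at $x$, is free between deterministic times $t=\sigma_0<\sigma_1<\dots<\sigma_n<T$, and is reset at $\sigma_k$, $k\ge1$, from its value $y_k$ to $y_k+z_k$. In both constructions below, $|\widehat X|_{t,T}+\max_k\|y_k\|\le CM$, and before time $\zeta$ the points $\widehat X(s)$ and $y_k$ lie in a ball depending only on $K,\rho,T$. Hence
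\[
a(s)=\E\big[\one_{s<\zeta}\Lambda(g(s,\widehat X(s)))\big]\in[0,C_K].
\]
Apply optional stopping at $\zeta$ on each free piece and add the results. The contribution of $\{\zeta\le T\}$ is controlled by the growth of $w$, and we obtain
\begin{equation}\label{broken}
w(t,x)=\E\cE(\widehat X)-\int_t^Ta+\sum_{k=1}^n\E\Big[\one_{\sigma_k<\zeta}\big(w(\sigma_k,y_k)-w(\sigma_k,y_k+z_k)\big)\Big]+O(\eps_K).
\end{equation}

\emph{Step 2. $w\ge v$.} Fix $\eps,h\in(0,1)$. We use resets $z_k=\delta_ku_k$, where $\delta_k=\sigma_k-\sigma_{k-1}$ and $\|u_k\|\le\rho$. Then $\sum\|z_k\|\le\rho T$, and Lemma \ref{key}(a) gives the bounds required in Step 1.

Suppose that $\widehat X$ has been built up to $\sigma=\sigma_{k-1}$, and continue it freely. If $T-\sigma\le h$, the construction ends. Otherwise, let $a$ refer to this continuation, and put $\bar a(s)=(s-\sigma)^{-1}\int_\sigma^sa$ and $h'=he^{-2C_K/\eps}$. There is $\sigma_k\in[\sigma+h',\sigma+h]$ with $a(\sigma_k)\ge\bar a(\sigma_k)-\eps$. If there were none, $\bar a'(s)=(a-\bar a)(s)/(s-\sigma)$ would be less than $-\eps/(s-\sigma)$ a.e.\ on this interval, and $\bar a$ would decrease by at least $2C_K$. Thus
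\[
\delta_k\E\big[\one_{\sigma_k<\zeta}\Lambda(g(\sigma_k,y_k))\big]\ge\int_{\sigma_{k-1}}^{\sigma_k}a-\eps\delta_k .
\]
Using \eqref{ham} and a countable dense subset of $B_\rho$, choose $u_k$ as a Borel function of $y_k$ with
\begin{equation}\label{uk}
w'(\sigma_k,y_k;u_k)+\frac12\|u_k\|^2\le-\Lambda(g(\sigma_k,y_k))+\eps .
\end{equation}
Since $\delta_k\ge h'$, the construction ends after finitely many steps. By \eqref{sc} and \eqref{broken},
\begin{equation}\label{super}
w(t,x)\ge\E\Big[\cE(\widehat X)+\frac12\sum_k\delta_k\|u_k\|^2\Big]-2\eps T-C_Kh-C\eps_K .
\end{equation}

We now replace the resets by a control. Put $U=0$ on $[t,t+h)$ and $U=u_k$ on $[\sigma_{k-1}+h,\sigma_k+h)\cap[t,T]$. This process is adapted because $\delta_k\le h$, and $\int\|U\|^2\le\sum\delta_k\|u_k\|^2$. Let $X$ be its state, and set
\[
\Theta(s)=\sum_{\sigma_k\le s}z_k-\int_t^sU,\qquad\Xi(s)=\int_t^se^{-(s-r)A}d\Theta(r).
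\]
We have $\|\Theta\|\le\rho h$. The variation of $\Theta$ is at most $2\rho T$ in total, and at most $3\rho h$ on $(s-h,s]$. Integrating by parts on $[t,s-h]$ and using $\|Ae^{-rA}\|\le1/r$ gives $\sup\|\Xi\|\le Ch(1+|\log h|)$. The energy identity for $\Xi$ gives $\int\|\Xi\|_V^2\le2\rho T\sup\|\Xi\|$. The remainder $\eta=\widehat X-X-\Xi$ solves
\begin{equation}\label{eta}
\eta'=-A\eta+\tfrac12\p\big((\widehat X+X)(\eta+\Xi)\big),\qquad\eta(t)=0 .
\end{equation}
Hence $\frac d{ds}\|\eta\|^2+\|\eta\|_V^2\le\|\widehat X+X\|_V^2(\|\eta\|^2+\|\Xi\|^2)$. By Gr\"onwall's inequality, $|\widehat X-X|_{t,T}\to0$ almost surely as $h\to0$. Both paths are bounded by $CM$ in this norm, so dominated convergence and \eqref{super} give
\begin{equation}\label{approx}
\limsup_{h\to0}J(t,x;U)\le w(t,x)+2\eps T+C\eps_K .
\end{equation}
Letting $\eps\to0$ and $K\to\infty$ shows that $v\le w$.

\emph{Step 3. $w\le v$.} Let $U$ be any control, with state $X$. For small $h$ put $\tau=h^{2/3}$ and $r_k=t+kh$, and let $n$ be the largest integer with $r_{n+1}+\tau<T$. Let $Y^k$ be the state for the control $U\one_{[t,r_k]}$. It is free after $r_k$, and $|Y^k|_{t,s}\le C(1+|Y|_{t,s})$.

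Given $\delta\in[0,\tau]$, let $\widehat X$ start along $Y^0$ and switch from $Y^{k-1}$ to $Y^k$ at $\sigma_k=r_k+\delta$, for $1\le k\le n$. It follows $Y^k$ only within $[r_k,r_k+3\tau]$. Applying Lemma \ref{key}(a) to each $Y^k-X$ and summing, we get
\[
|\widehat X-X|_{t,T}^2\le CM^2\tau^2/h=CM^2h^{1/3}.
\]
In particular Step 1 applies.

On $\{\sigma_k<\zeta\}$, Lemma \ref{key}(b) gives $\|z_k\|\le(1+C_K\tau)\int_{r_{k-1}}^{r_k}\|U\|$. Use \eqref{sc} at the point $y_k+z_k=Y^k(\sigma_k)$, together with $g\|U\|\le\Lambda(g)+\frac12\|U\|^2$. On the same event this yields
\[
w(\sigma_k,y_k)-w(\sigma_k,y_k+z_k)\le h\Lambda\big(g(\sigma_k,Y^k(\sigma_k))\big)+\frac12\int_{r_{k-1}}^{r_k}\|U\|^2+C_Kh\tau .
\]
The functions $a_k(s)=\E[\one_{s<\zeta}\Lambda(g(s,Y^k(s)))]\in[0,C_K]$ do not depend on $\delta$. By \eqref{broken} and $a\ge0$,
\[
w(t,x)\le J(t,x;U)+\sum_{k=1}^n\int_0^h\big[a_k(r_k+\delta)-a_k(r_k+\delta+r)\big]dr+C_Kh^{1/6}+C\eps_K .
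\]
Average over $\delta\in[0,\tau]$. Each term of the sum has average at most $C_Kh^2/\tau$, so the sum contributes at most $C_Kh^{1/3}$. Letting $h\to0$ and then $K\to\infty$ gives $w(t,x)\le J(t,x;U)$.
\end{proof}

\subsection{Nondegenerate Gaussian Part}
For $\rho=\infty$ we have $F(q)=-\frac12\|q\|^2$, $\cG(q)=-q$ and $\Delta(u,q)=\frac12\|u+q\|^2$.

\begin{Thm}\label{T3}
Assume \textup{(H)} and \textup{(N)}, and let $0<\rho\le\infty$. Then $v(t,\cdot)\in C^1(H)$ for every $t$. There are $C$, $k$ and $c\in L^1(0,T)$, independent of $\rho$, such that
\begin{equation}\label{C11}
\|Dv(t,x)\|\le C\jp x^2,\qquad\|Dv(t,\cdot)\|_{1,k}\le c(t).
\end{equation}
The formulas \eqref{mild} and \eqref{id} hold for $v$, with $\nabla v=Dv$. On every basis, \eqref{loop} has a unique solution $X$, and $\cG(Dv(s,X(s)))$ is the only optimal control on that basis.
\end{Thm}
For $\rho=\infty$ we make no claim about uniqueness of mild solutions.

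\begin{proof}
\emph{Step 1. Regularity for $\rho<\infty$.} Put $u(t,x)=v(t,x)-\frac12\|x\|^2-\frac12\int_t^T\gamma$. By \eqref{mild} and \eqref{en}, $u(s,Y(s))+\int_t^sF(\nabla v(r,Y(r)))dr$ is a martingale along free solutions. Stop it at the first jump of norm greater than one. With $e_{t,s}=\exp(-\int_t^s\nu_r(H)dr)$ and $\psi_s(x)=\int u(s,x+y)\nu_s(dy)$, we get
\begin{equation}\label{small}
u(t,\cdot)=e_{t,T}S_{t,T}\big(\tfrac12\|\cdot\|^2\big)+\int_t^Te_{t,s}S_{t,s}\big[F(\nabla v(s,\cdot))+\psi_s\big]ds .
\end{equation}
Proposition \ref{val} gives $\|F(\nabla v(s,\cdot))\|_{0,4}\le C$ and $\|\psi_s\|_{1,2}\le C\gamma(s)$. By Proposition \ref{smooth}, the integrand is $C^1$, and on bounded sets its gradient is at most $C((s-t)^{-\vartheta}+\gamma(s))$. Hence $v(t,\cdot)\in C^1(H)$. The first bound in \eqref{C11} is in Proposition \ref{val}.

Choose $\alpha>0$ with $\vartheta(1+\alpha)<1$. Suppose that $\|Dv(s,\cdot)\|_{\beta,k}\le c(s)$ with $c\in L^1$, as is the case for $\beta=0$. Since $|F(p)-F(q)|\le(\|p\|+\|q\|)\|p-q\|$, we have $\|F(Dv(s,\cdot))\|_{\beta,k+2}\le Cc(s)$. For $\beta'=\min\{1,\beta+\alpha\}$, \eqref{small} and Proposition \ref{smooth} give
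\[
\|Dv(t,\cdot)\|_{\beta',k'}\le C(T-t)^{-\vartheta}+C\int_t^T(s-t)^{-\vartheta(1+\alpha)}(c(s)+\gamma(s))\,ds .
\]
The right side is integrable in $t$. Finitely many iterations prove \eqref{C11}, and no constant depends on $\rho$.

\emph{Step 2. The closed loop for $\rho<\infty$.} Let $X^U$ be the state for $U$, let $M=1+|X^0|_{t,T}$, and put $(\mathcal TU)(s)=\cG(Dv(s,X^U(s)))$. By Lemma \ref{key}(a) and \eqref{C11},
\[
\|(\mathcal TU-\mathcal TU')(s)\|\le CM^{k+1}c(s)\int_t^s\|U-U'\| .
\]
So the Picard iterates, which are adapted, converge pathwise in $L^1(t,T;H)$ to the unique fixed point. By Theorem \ref{T2}(ii) it is the only optimal control.

\emph{Step 3. Regularity for $\rho=\infty$.} A subscript $n$ refers to the problem with $\rho=n$. Given a square integrable control $U$ with state $X$, let $X_n$ be the state for $U_n=U\one_{\|U\|\le n}$. By Lemma \ref{key}(a),
\begin{equation}\label{trunc}
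|X_n-X|_{t,s}\le(1+|X|_{t,s})\int_t^s\|U_n-U\|\to0 .
\end{equation}
By \eqref{mom}, $X_n\to X$ weakly in $L^2([t,T]\times\Omega;H)$, so $\E\int(X_n,U_n)\to\E\int(X,U)$. Then \eqref{en} gives convergence of the energy norms, and hence $\E\cE(X_n-X)\to0$. Thus $J(t,x;U_n)\to J(t,x;U)$ and $v_n\downarrow v$. In particular \eqref{v1} and \eqref{v2} hold for $v$.

For fixed $t<T$ and $x$, the sequence $Dv_n(t,x)$ is relatively compact. Indeed, let $z_i\to0$ weakly. Then $|z_i|_*\to0$, so $I^x(z_i)\to0$ in $L^2(\Omega)$ for each $s>t$, by \eqref{CM} and Lemma \ref{key}(a),(c). For continuous $f$ of polynomial growth, \eqref{BEL} gives $(DS_{t,s}f(x),z)=\E[f(Y^x(s))I^x(z)]$. Inserting this in \eqref{small} and using dominated convergence in $s$, we obtain $\sup_n|(Dv_n(t,x),z_i)|\to0$, as claimed.

If $c(t)<\infty$, then by \eqref{C11} every limit point of $Dv_n(t,x)$ is the Fr\'echet derivative of $v(t,\cdot)$ at $x$. So $Dv_n(t,\cdot)\to Dv(t,\cdot)$ pointwise for a.e.\ $t$, and \eqref{small} passes to the limit. As in Step 1 it gives $v(t,\cdot)\in C^1(H)$ for every $t$. The bounds \eqref{C11} are inherited.

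\emph{Step 4. The identity and the closed loop for $\rho=\infty$.} Let $\tau\le T$ be a stopping time, and put $\zeta=\tau\wedge\inf\{s:|X|_{t,s}+\int_t^s\|U\|^2>K\}$. Stop the martingale \eqref{mart} for $(v_n,X_n,U_n)$ at $\zeta$. By \eqref{trunc}, the $X_n$ stay in a fixed ball before $\zeta$, and $|X_n|_{t,\zeta}\le C_K(1+|X|_{t,T})$. So we may let $n\to\infty$ by dominated convergence. Then let $K\to\infty$, using monotone convergence for the integrals. This gives
\begin{equation}\label{stop}
\E\Big[\int_t^\tau\ell(X,U)+v(\tau,X(\tau))\Big]=v(t,x)+\frac12\E\int_t^\tau\|U+Dv(s,X)\|^2ds .
\end{equation}
For $\tau=T$ this is \eqref{id}, and $U=0$ then gives \eqref{mild}.

Given $R$, choose $n$ with $\|Dv\|\le n$ on $[0,T]\times B_R$. The argument of Step 2 solves the equation with feedback $\cG_n(Dv)$. This gives the unique solution of \eqref{loop} up to its exit time $\tau_R$ from $B_R$. By \eqref{stop}, its control satisfies $\E\int_t^{\tau_R\wedge T}\|U\|^2\le2v(t,x)$. Hence $\Pp(\tau_R\le T)\le C\jp x^2R^{-2}$ by \eqref{mom}. So the solution is global and its control is square integrable. By \eqref{id} this control is the only optimal one.
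\end{proof}

\section{An Example with a Nondifferentiable Value Function}
\begin{Thm}\label{T4}
Let $T>0$, $\rho<\infty$ and $Q=0$. There are a finite measure $\mu$ concentrated at one point and a bounded $G:[0,T]\to V$ such that, for some $s\in(0,T)$, the function $v(s,\cdot)$ is not G\^ateaux differentiable at some point.
\end{Thm}
\begin{proof}
The reflection $(\mathcal Ry)(\xi)=-y(1-\xi)$ commutes with $A$ and $B$. Call $y$ \emph{odd} if $\mathcal Ry=y$. We construct an odd noise and an odd initial value for which odd controls are far from optimal. Let $\bar U$ be the constant function $\rho$.

\emph{Step 1. A deterministic problem.} Put $x=-K\sin2\pi\xi$ and $f_0=Ax-B(x)$. Both are odd and belong to $V$. For a deterministic control $U$ and a force $f$, let $X^f$ solve
\[
X'=-AX+B(X)+f+U,\qquad X(0)=x .
\]
As in the proof of Lemma \ref{key}, $X^{f_0}-x=2\p\log\theta$, where
\[
\theta'=\p^2\theta+x\,\p\theta+\tfrac12u\theta,\qquad\theta(0)=1,\qquad u(s,\xi)=\int_0^\xi U(s),
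\]
with Neumann conditions. By the Feynman-Kac formula, $\theta(T,\xi)=\E_\xi\exp(\frac12\int_0^Tu(T-s,\xi_s)ds)$, where $\xi_s$ is the reflected diffusion on $[0,1]$ with generator $\p^2+x\p$.

The drift points away from $\frac12$, so the mean exit time from $(\frac12-r,\frac12+r)$ is at most $r^2/2$. Away from $0,\frac12,1$ the drift is of order $K$ and points to the nearer endpoint. Hence the following holds with probability tending to one as $K\to\infty$. A path started at an endpoint stays close to it until time $T$. A path started at $\frac12$ stays close to one endpoint after a time $o(1)$, and by symmetry the two endpoints are equally likely. The functions $u$ are uniformly bounded and uniformly H\"older in $\xi$. So, uniformly in $U$ and with $m=\int_0^T\int_0^1U$,
\[
\theta(T,0)\to1,\qquad\theta(T,1)\to e^{m/2},\qquad\theta(T,\tfrac12)\to\tfrac12(1+e^{m/2}).
\]
For $\psi=\operatorname{sign}(\xi-\frac12)$ it follows that
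\[
(X^{f_0}(T)-x,\psi)=2\log\frac{\theta(T,0)\theta(T,1)}{\theta(T,\frac12)^2}\to-4\log\cosh\frac m4 .
\]
Odd controls have $m=0$, while $\bar U$ has $m=\rho T$. Fix $K$ so large that the value of $(X^{f_0}(T),\psi)$ at $\bar U$ is strictly below its infimum over odd controls. Since $X^{f_0}$ is bounded uniformly in $U$, this remains true when $\psi$ is replaced by a nearby odd element of $V$. Multiplying the new $\psi$ by a large constant, we arrange that
\[
j_\psi(U)=\int_0^T\Big((X^{f_0},U)+\frac12\|U\|^2\Big)+\frac12\|X^{f_0}(T)+\psi\|^2
\]
satisfies $j_\psi(U)\ge j_\psi(\bar U)+3$ for all odd $U$.

\emph{Step 2. Producing $\psi$ by a force.} Let $f=f_0$ on $[0,T-2\delta]$, $f=\psi/\delta$ on $(T-2\delta,T-\delta]$, and $f=0$ afterwards. The path $X^f$ is bounded in $H$ uniformly in $\delta$ and $U$. The convolution $\Xi(s)=\int_0^se^{-(s-r)A}(f-f_0)dr$ is bounded in $V$ uniformly in $\delta$, and $\Xi(T)\to\psi$ as $\delta\to0$. The remainder $\eta=X^f-X^{f_0}-\Xi$ vanishes up to time $T-2\delta$ and solves an equation of the form \eqref{eta}. By \eqref{GN} and Young's inequality, $\frac d{ds}\|\eta\|^2\le C(1+\|\eta\|^2)$. Therefore $j_f(U):=j(X^f,U)\to j_\psi(U)$ uniformly in $U$. Fix $\delta$ so that $j_f(U)\ge j_f(\bar U)+2$ for all odd $U$.

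\emph{Step 3. Producing $f$ by a compensator.} Let $\mu$ be a point mass of size $\eps\le1$, and let $G=-f/\eps$. Between jumps, the state solves the deterministic equation with force $f$. Let $\Pi$ be the number of Poisson points in $[0,T]$. On $\{\Pi=0\}$ we have $j(X,U)=j_f(U)$. We claim that $\E[\one_{\Pi\ge1}|j(X,U)|]\to0$ as $\eps\to0$, uniformly in $U$.

Between jumps, test the equation with $(1+\xi)X^+-(2-\xi)X^-$. The viscous term is nonpositive and the convective term equals $-\frac13\int_0^1|X|^3$. Hence
\[
y=\int_0^1\big[(1+\xi)(X^+)^2+(2-\xi)(X^-)^2\big]d\xi
\]
satisfies $y'\le-cy^{3/2}+C$, with positive constants independent of $\eps$ and $U$. It follows that $\|X(s)\|\le C_\tau$ whenever there is no jump in $(s-\tau,s]$, whatever happened earlier. In particular $\|X(T)\|\le C$, because $G=0$ after $T-\delta$. In all cases $\|X(s)\|\le C(1+\Pi/\eps)$, and the expectation of $1+\Pi/\eps$ on the event of a jump in $(s-\tau,s]$ is at most $C\tau$. Thus
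\[
\E[\one_{\Pi\ge1}\|X(s)\|]\le C_\tau\eps T+C\tau ,
\]
and the claim follows. By \eqref{red}, we can fix $\eps$ so that
\begin{equation}\label{gap}
J(0,x;U)\ge v(0,x)+1\quad\text{for every control with odd values.}
\end{equation}

\emph{Step 4. Conclusion.} The noise is odd, so $v(s,\mathcal Ry)=v(s,y)$. Suppose that $v(s,\cdot)$ is G\^ateaux differentiable at every odd point, for every $s\in(0,T)$. Then its gradient at these points is odd. In Step 2 of the proof of Theorem \ref{T1}, with $w=v$, the choice $u_k=\cG(\nabla v(\sigma_k,y_k))$ satisfies \eqref{uk}. By induction all $y_k$ and $u_k$ are odd. Then \eqref{approx} gives odd controls with cost arbitrarily close to $v(0,x)$, contradicting \eqref{gap}.
\end{proof}

\appendix
\section{Dynamic Programming Principle}
The proof below uses only \eqref{mom}, Lemma \ref{key}, \eqref{v1} and \eqref{v2}, none of which depends on it.

\begin{Pro}\label{DPP}
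Assume \textup{(H)} and $\rho<\infty$. Fix a basis on $[t,T]$ and a square integrable $\cF_t$-measurable variable $X_0$. For $t\le s\le T$,
\[
\E v(t,X_0)=\inf_U\E\Big[\int_t^s\ell(X,U)\,dr+v(s,X(s))\Big],
\]
where $U$ ranges over the controls on this basis and $X(t)=X_0$.
\end{Pro}
\begin{proof}
First let $s=T$ and $X_0=x\in H$. By Lemma \ref{key}(a) and dominated convergence, $J$ is continuous in $U$ for the norm of $L^1([t,T]\times\Omega;H)$. So in the definition of $v$ we may use only controls which are constant on the intervals of a deterministic partition $t=t_0<\dots<t_n=T$ and take values in a finite set $\mathcal U\subset B_\rho$. For such a partition and set, put $w_n=\|\cdot\|^2$ and
\[
w_k(y)=\min_{u\in\mathcal U}\E\Big[\int_{t_k}^{t_{k+1}}\ell(X,u)+w_{k+1}(X(t_{k+1}))\Big],\qquad X(t_k)=y .
\]
By successive conditioning, every such control on every basis costs at least $w_0(x)$. Equality holds for the control which takes the first minimizer at $X(t_k)$ on each interval. Hence there are $\eps$-optimal controls which are functions of the increments of $L$ after $t$ alone. They can be used on every basis, and they are independent of $\cF_t$.

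Now let $X_0$ take countably many values. Pasting these controls on the events $\{X_0=x_i\}$ gives one inequality. Conditioning on these events gives the other. A general $X_0$ is a uniform limit of such variables, and both sides converge by \eqref{v2} and Lemma \ref{key}(a). This proves the case $s=T$. For $s<T$, apply this case at time $t$, and at time $s$ with initial value $X(s)$.
\end{proof}

\end{document}
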